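\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Deceptive Information Retrieval\\ in the Vithana--Ulukus Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deceptive information retrieval (DIR), where a user retrieves one of $K$ files from $N$ non-colluding databases and sends dummy queries so that each database mispredicts the file index with probability at least $1-\frac1K+d$. We work in the model of Vithana and Ulukus: a database predicts from its current query alone, and the number of dummy queries is independent of the required file and of the queries. Their scheme applies when $d<\frac{(K-1)(N-1)}{K(N^K-N)}$. Its rate is at most the private information retrieval (PIR) capacity, and tends to zero at the end of this range. We determine the DIR capacity for all $N,K\geq2$ and all $0\leq d\leq\frac1K$. It equals $\big(1+(V-1)(1-\frac NK+Nd)^+\big)^{-1}$, where $V=\min\big\{2,\frac{K}{K-1}\sum_{i=0}^{K-2}N^{-i}\big\}$. The capacity strictly exceeds the PIR capacity on the whole previously known range, and is at least $\frac12$ even when every database must always be wrong at the time of retrieval. The scheme uses two dummy queries per database. The converse covers all zero-error schemes in the model, linear or not.
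\end{abstract}

\section{Introduction}

A user who asks a database for a file ordinarily discloses which file it wants. Private information retrieval (PIR) \cite{original} prevents this at the price of a larger download. With $K$ files replicated in $N$ non-colluding databases, the best ratio of file size to download is
\begin{align}
C_{\rm PIR}=\left(1+\frac1N+\dots+\frac1{N^{K-1}}\right)^{-1}
\end{align}
by \cite{PIR}, and it is attained with short files in \cite{TSC}. A database that guesses the file index in PIR errs with probability $1-\frac1K$. Weakly private information retrieval \cite{Lin,Qian,Zhao,Anand} allows better guesses in exchange for a smaller download. Deceptive information retrieval (DIR), introduced by Vithana and Ulukus \cite{DIR}, asks for worse guesses. The user follows each retrieval with dummy queries. These distort the statistics on which the databases rely, and raise their error probability to $1-\frac1K+d$.

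The level of deception $d$ can be at most $\frac1K$. The main theorem of \cite{DIR} provides a scheme for
\begin{align}\label{d0}
0\leq d<d_0=\frac{(K-1)(N-1)}{K(N^K-N)},
\end{align}
a range that is exponentially small in $K$. Its rate is $C_{\rm PIR}$ at $d=0$ and decreases to zero as $d$ approaches $d_0$. We know of no later improvement of this theorem, and of no converse for DIR.

In this work we find the capacity for all $N,K\geq2$ and all $0\leq d\leq\frac1K$. We keep the assumptions of \cite{DIR}: decoding has zero error, each database applies the maximum a posteriori (MAP) rule to its current query, and the number of dummy queries is independent of the required file and of the queries.

The optimal scheme mixes two modes. In the first, the file is downloaded from one database, and all other databases are misled at no cost. In the second, every database is misled. When $N,K\geq3$, the second mode runs PIR on $K-1$ of the files, and the dummy queries steer every database to the file that was left out.

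Several ingredients come from earlier work. Dummy queries at later time instances are from \cite{DIR}, and the PIR code is that of Tian, Sun and Chen \cite{TSC}. Mixing a PIR code with a download from a single database is due to Qian, Zhou, Tian and Liu \cite{Qian}; see also \cite{Zhao}. PIR on a random subset of the files is used by Anand, Seshadri, Krishnan and Kurri \cite{Anand}.

Most of our work is in the converse. It starts from the entropy inequality of Sun and Jafar \cite{PIR}. Their induction exchanges one required index for another by privacy, which DIR does not provide. Lin et al.\ \cite{Lin} control this exchange under a leakage constraint, but DIR has no such constraint either. We instead give each query a score for each file. We show that the scores of any decodable set of queries have a large sum, and that the score of a query must be paid for by real downloads, dummy downloads or correct predictions.

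\section{Problem Formulation and System Model}\label{model}

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. Each of $N\geq2$ non-colluding databases holds $K\geq2$ independent files $W_1,\dots,W_K$. Each file is uniform on $\mathbb F^L$ for a finite field $\mathbb F$, and entropies are measured in symbols of $\mathbb F$. The required index $\theta$ is uniform on $[K]$. The index and the queries are jointly independent of the files. The files are refreshed independently between time instances, and the databases keep no record of past queries.

Database $n$ has a finite set of possible queries. It replies to a query $q$ with a function $A_n(q)$ of the current files, consisting of $\ell_n(q)\geq0$ symbols.

At the time of the requirement, the user sends one \emph{real} query to each database. Let $P_{n,k}$ be the distribution of the real query to database $n$ given $\theta=k$. Every tuple $(q_1,\dots,q_N)$ of real queries that has positive probability given $\theta=k$ must satisfy
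\begin{align}\label{correct}
H(W_k\mid A_1(q_1),\dots,A_N(q_N))=0.
\end{align}

At $M$ later time instances, the user sends a \emph{dummy} query to each database. Let $G_{n,k}$ be the distribution of a dummy query to database $n$ given $\theta=k$. As in \cite{DIR}, the random number $M$ is independent of $\theta$ and of the queries, and a received query is real with probability $\alpha=\mathbb E[\frac1{M+1}]$. A database knows only the overall distribution of its query for each file. On receiving $q$, it makes the MAP prediction
\begin{align}\label{map}
\hat\theta_n\in\arg\max_{k\in[K]}\ \big\{\alpha P_{n,k}(q)+(1-\alpha)G_{n,k}(q)\big\}.
\end{align}
Our results hold for every rule, possibly randomized, that breaks ties using only $q$.

Let $s_n$ be the probability that $\hat\theta_n=\theta$ on the real query. The deception of database $n$ is its error probability minus $1-\frac1K$, which is $\frac1K-s_n$. A scheme meets level $d$ if $\frac1K-s_n\geq d$ for every $n$.

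The normalized download cost is evaluated as in \cite[Section 4]{DIR}, by counting the expected number of symbols in all real and dummy answers:
\begin{align}\label{cost}
D_L=\frac1{KL}\sum_{k=1}^K\sum_{n=1}^N\sum_q\ell_n(q)\big(P_{n,k}(q)+\mathbb E[M]\,G_{n,k}(q)\big).
\end{align}
The rate is $1/D_L$. The DIR capacity $C(d)$ is the supremum of the rates, over all $L$ and all schemes that meet level $d$.

\section{Main Result}

\begin{theorem}\label{main}
In the model of Section~\ref{model}, for all $N,K\geq2$ and $0\leq d\leq\frac1K$,
\begin{align}\label{capacity}
C(d)=\left(1+(V-1)\left(1-\frac NK+Nd\right)^{+}\right)^{-1},
\end{align}
where
\begin{align}\label{V}
V=\min\left\{2,\ \frac K{K-1}\left(1+\frac1N+\dots+\frac1{N^{K-2}}\right)\right\}.
\end{align}
Every rate below $C(d)$ is achievable with $M=2$ and $L=N-1$.
\end{theorem}

\begin{remark}
If $N=2$ or $K=2$, then $V=2$. Indeed, the second term in \eqref{V} equals $2$ for $K=2$, and equals $\frac{2K}{K-1}(1-2^{1-K})\geq2$ for $N=2$. If $N,K\geq3$, then $V$ is the second term, since that term is at most $\frac32\cdot\frac43$ for $K=3$ and less than $\frac43\cdot\frac32$ for $K\geq4$.
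\end{remark}

\begin{remark}\label{compare}
For $0\leq d<d_0$, the scheme of \cite{DIR} has download cost
\begin{align}
\frac N{N-1}\left(1-\frac1{N+(N^K-N)e^{\epsilon}}+\mathbb E[M]\right)\geq\frac1{C_{\rm PIR}},
\end{align}
where $\epsilon\geq0$ depends on $d$, and $\mathbb E[M]\to\infty$ as $d\to d_0$. Appendix~\ref{appcompare} shows that $C(d)>C_{\rm PIR}$ on this entire range. Thus, Theorem~\ref{main} strictly improves the rate of \cite{DIR} wherever that rate is defined. There is no conflict with \cite{PIR} at $d=0$, since zero deception does not imply privacy.
\end{remark}

\begin{remark}
At $d=\frac1K$, every database is always wrong on the real query, and the capacity is $\frac1V\geq\max\{\frac12,\frac{K-1}KC_{\rm PIR}\}$. If $N>K$, every level $d\leq\frac1K-\frac1N$ is achievable at rate $1$.
\end{remark}

\section{DIR Scheme}\label{scheme}

A query in our scheme is a pair $(a,j)$. The \emph{request} $a$ determines the answer, and $\phi$ denotes the empty request. The \emph{tag} $j\in[K]$ does not affect the answer. The dummy queries are chosen so that the MAP prediction always equals the tag. We use $M=2$, so $\alpha=\frac13$, and \eqref{map} maximizes $P_{n,k}(q)+2G_{n,k}(q)$. A margin $\eta\in(0,1)$ removes all ties.

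\subsection{Example 1: Two Databases and Two Files}

Suppose that $W_1$ is required. The user sends $(\phi,2)$ to a uniformly chosen database. The other database receives $(W_1,1)$ with probability $1-2d$, and $(W_1,2)$ with probability $2d$. Each dummy query is $(W_2,1)$ with probability $(1+\eta)d/2$, and $(\phi,1)$ otherwise. When $W_2$ is required, the indices $1$ and $2$ are exchanged.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
query & $P_{n,1}+2G_{n,1}$ & $P_{n,2}+2G_{n,2}$ & prediction\\
\hline
$(W_1,1)$ & $\frac12-d$ & $0$ & $1$\\
$(W_2,1)$ & $(1+\eta)d$ & $d$ & $1$\\
$(\phi,1)$ & $2-(1+\eta)d$ & $\frac12$ & $1$\\
\hline
\end{tabular}
\caption{Queries with tag $1$ in Example 1. Tag $2$ is symmetric.}
\label{tab}
\end{table}

By Table~\ref{tab}, each database predicts the tag, so $s_n=\frac12-d$. The download cost is $1+2(1+\eta)d$. Hence, the rate approaches $\frac1{1+2d}$ for every $d\leq\frac12$. In comparison, the rate of \cite{DIR} starts at $\frac23$ and tends to zero as $d\to\frac14$.

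\subsection{Example 2: Four Databases and Three Files}

Let $d=\frac13$. The user picks one of the two unwanted indices uniformly, uses it as the tag, and runs the PIR code of \cite{TSC} on the other two files. This costs $\frac54$.

At a given database, the code on $W_1,W_2$ has $15$ nonempty requests, each for $\frac L3$ symbols. Each is sent with tag $3$ with probability $\frac1{32}$ when $\theta\in\{1,2\}$, and never when $\theta=3$. When $\theta=3$, the user sends each of them as a dummy query $\frac{1+\eta}{32}$ times on average, and the remaining dummy queries are $(\phi,3)$. The other tags are treated symmetrically.

The dummy queries cost $(1+\eta)\frac58$ and make every prediction on a real query wrong. The rate approaches $\frac8{15}$. For these parameters, \cite{DIR} requires $d<\frac1{30}$.

\subsection{The Scheme for Arbitrary $N$ and $K$}

Let $L$ be a multiple of $N-1$, and put $\sigma=\min\{1,\frac NK-Nd\}$. To retrieve $W_k$, the user draws $j$ uniformly from $[K]\setminus\{k\}$. It then uses one of two modes.
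\begin{enumerate}
\item \textbf{Open mode, with probability $\sigma$.} A uniformly chosen database receives $(W_k,k)$, and all others receive $(\phi,j)$.

\item \textbf{Hidden mode, with probability $1-\sigma$.} If $\min\{N,K\}=2$, a uniformly chosen database receives $(W_k,j)$, and all others receive $(\phi,j)$.

If $N,K\geq3$, split each $W_i$ into equal segments $W_i^1,\dots,W_i^{N-1}$, and set $W_i^0=0$. A vector $v\in\mathbb Z_N^K$ requests $\sum_iW_i^{v_i}$, and the zero vector is the request $\phi$. The user draws $v$ uniformly subject to $v_j=0$, and sends $(v+ne_k,j)$ to database $n$, where $e_k$ is the $k$th unit vector.
\end{enumerate}
In the last case, the $N$ answers are $W_k^r+\sum_{i\neq k}W_i^{v_i}$ for $r=0,\dots,N-1$. Subtracting the one with $r=0$ recovers $W_k$. Correctness is immediate in the other cases.

Let $\mathcal A_j$ be the set of nonempty requests that carry tag $j$ in the hidden mode. For $a\in\mathcal A_j$, each probability $P_{n,k}(a,j)$ is either $0$ or $b$, where
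\begin{align}
(|\mathcal A_j|,\,b)=
\begin{cases}
\left(K-1,\ \frac{1-\sigma}{(K-1)N}\right), & \min\{N,K\}=2,\\[4pt]
\left(N^{K-1}-1,\ \frac{1-\sigma}{(K-1)N^{K-1}}\right), & N,K\geq3.
\end{cases}
\end{align}
In both cases $|\mathcal A_j|\,b\leq\frac12$. When $\theta=j$, every dummy query has tag $j$, with
\begin{align}
G_{n,j}(a,j)=\frac{(1+\eta)b}2\quad(a\in\mathcal A_j),\qquad
G_{n,j}(\phi,j)=1-\frac{(1+\eta)|\mathcal A_j|\,b}2>\frac12.
\end{align}

We check that every query with tag $j$ that occurs leads to the prediction $j$. The query $(W_j,j)$ occurs only when $\theta=j$. For $(a,j)$ with $a\in\mathcal A_j$, the value of $P_{n,k}+2G_{n,k}$ is $(1+\eta)b$ for $k=j$, and at most $b$ for $k\neq j$. For $(\phi,j)$, it exceeds $1$ for $k=j$, and is at most $1$ for $k\neq j$.

The tag of a real query equals $\theta$ only at the database chosen in the open mode. Therefore $s_n=\frac\sigma N\leq\frac1K-d$, and the scheme meets level $d$.

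If $\min\{N,K\}=2$, the real queries cost $1$ and the dummy queries cost $(1+\eta)(1-\sigma)$. If $N,K\geq3$, put $U=\frac N{N-1}(1-N^{1-K})=\frac{K-1}KV$. The real queries then cost $\sigma+(1-\sigma)U$, and the dummy queries cost
\begin{align}
\frac N{N-1}(1+\eta)|\mathcal A_j|\,b=(1+\eta)(1-\sigma)\frac U{K-1}.
\end{align}
In both cases, $D_L\to1+(V-1)(1-\sigma)$ as $\eta\to0$. This proves the achievability part of Theorem~\ref{main}.

\begin{remark}
The capacity does not depend on allowing empty answers or free tags. The tag $j$ can be conveyed by appending a request for the first symbol of $W_j$. This adds $\frac{3N}L$ to $D_L$, which vanishes for long files.
\end{remark}

\begin{remark}
The deception is exactly $d$ unless $d<\frac1K-\frac1N$. In that range, equality is obtained by giving the empty real queries the true tag with a suitable probability. The prediction still equals the tag, and the rate is still $1$.
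\end{remark}

\section{Converse}

Put $\lambda=V-1\in(0,1]$. We prove that every scheme satisfies
\begin{align}\label{goal}
D_L\geq1\qquad\text{and}\qquad D_L+\lambda\sum_{n=1}^Ns_n\geq V.
\end{align}
Since $\sum_ns_n\leq\frac NK-Nd$, these two bounds give the converse part of Theorem~\ref{main}.

\subsection{Reduction to a Single Query}

The \emph{profile} of a query $q$ to database $n$ is the set function
\begin{align}
h(S)=\frac1LH\big(A_n(q)\mid W_{[K]\setminus S}\big),\qquad S\subseteq[K].
\end{align}
It has $h(\emptyset)=0$, and its \emph{size} is $c=h([K])\leq\ell_n(q)/L$. Let $\mathbb E_{k,t}$ denote the average over the $t$-element sets $S$ that contain $k$, and abbreviate $S\setminus\{k\}$ to $S-k$. Define
\begin{align}
\delta_{k,t}=\mathbb E_{k,t}\big[h(S)-h(S-k)\big],\qquad \Delta=\sum_{k=1}^K\delta_{k,K},
\end{align}
and let $\bar h_t$ be the average of $h$ over all $t$-element sets.

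\begin{lemma}\label{profile}
Profiles have the following properties.
\begin{enumerate}
\item[(a)] For $k\in S$, we have $0\leq h(S)-h(S-k)\leq1$. Also, $\delta_{k,t}$ is nonincreasing in $t$.
\item[(b)] We have $\sum_{t=1}^K\sum_k\delta_{k,t}=Kc$, $\ \Delta\leq c$, and $\bar h_t\geq\frac{tc}K$.
\item[(c)] If the queries with profiles $h_1,\dots,h_N$ satisfy \eqref{correct} and $k\in S$, then
\begin{align}\label{SJ}
\sum_{n=1}^Nh_n(S)\geq1+\max_nh_n(S-k).
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
By independence of the files,
\begin{align}
h(S)-h(S-k)=1-\frac1LH\big(W_k\mid A_n(q),W_{[K]\setminus S}\big).
\end{align}
This lies in $[0,1]$ and cannot increase when $S$ grows, which proves (a).

Next, $\sum_k\delta_{k,t}=K(\bar h_t-\bar h_{t-1})$. These $K$ numbers are nonincreasing and sum to $Kc$, which proves (b).

Part (c) is the basic step of \cite{PIR}. Writing $A_{1:N}$ for the answers, for each $i$ we have
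\begin{align}
L\sum_nh_n(S)&\geq H(A_{1:N}\mid W_{[K]\setminus S})\nonumber\\
&=L+H(A_{1:N}\mid W_{[K]\setminus S},W_k)\geq L+Lh_i(S-k),
\end{align}
where the equality uses \eqref{correct}.
\end{proof}

Taking $S=[K]$ in \eqref{SJ} gives $D_L\geq1$. The next lemma reduces the second bound in \eqref{goal} to the construction of scores.

\begin{lemma}\label{reduce}
Suppose that scores $\psi_1(h),\dots,\psi_K(h)$ are assigned to every profile $h$, with the following properties.
\begin{enumerate}
\item[(S1)] $\sum_n\psi_k(h_n)\geq V$ whenever the queries with profiles $h_1,\dots,h_N$ satisfy \eqref{correct}.
\item[(S2)] $\sum_{k\in T}\psi_k(h)\leq|T|c+c$ for every nonempty $T\subsetneq[K]$.
\item[(S3)] $\sum_{k\in T}\psi_k(h)\leq|T|c+\lambda$ for every nonempty $T\subseteq[K]$.
\end{enumerate}
Then every scheme satisfies $D_L+\lambda\sum_ns_n\geq V$.
\end{lemma}

\begin{proof}
Fix a database $n$ and a query $q$ with profile $h$. Write $P_k=P_{n,k}(q)$ and $G_k=G_{n,k}(q)$, and let $P_{\max}$ and $P_{\min}$ be the largest and smallest of the $P_k$.

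Jensen's inequality gives $\mathbb E[M]\geq\frac{1-\alpha}\alpha$. Hence, every maximizer $j$ in \eqref{map} satisfies
\begin{align}
\mathbb E[M]\,G_j\geq\frac{1-\alpha}\alpha G_j\geq P_{\max}-P_j.
\end{align}
If $j$ is predicted, the contribution of $(n,q)$ to $K(D_L+\lambda\sum_ns_n)$ is therefore at least
\begin{align}\label{price}
&c\sum_kP_k+c(P_{\max}-P_j)+\lambda P_j\nonumber\\
&\qquad\geq c\sum_kP_k+\min\{c,\lambda\}(P_{\max}-P_{\min})+\lambda P_{\min}.
\end{align}
The last expression does not depend on $j$, so the bound also holds for randomized tie-breaking.

For $u\geq0$, let $T_u=\{k:P_k>u\}$. This set is $[K]$ for $u<P_{\min}$, and is a proper subset for $u\geq P_{\min}$. By (S2) and (S3),
\begin{align}
\sum_kP_k(\psi_k(h)-c)&=\int_0^{P_{\max}}\sum_{k\in T_u}(\psi_k(h)-c)\,du\nonumber\\
&\leq\lambda P_{\min}+\min\{c,\lambda\}(P_{\max}-P_{\min}).
\end{align}
Thus, \eqref{price} is at least $\sum_kP_k\psi_k(h)$. Summing over $n$ and $q$ gives
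\begin{align}
K\Big(D_L+\lambda\sum_ns_n\Big)\geq\sum_k\mathbb E\Big[\sum_n\psi_k(h_n)\,\Big|\,\theta=k\Big]\geq KV,
\end{align}
where $h_n$ is the profile of the real query to database $n$, and the last step is (S1).
\end{proof}

From now on, we write $m=|T|$ and omit the argument $h$.

\subsection{Two Databases or Two Files}

In these cases $V=2$ and $\lambda=1$. Write $\delta_k=\delta_{k,K}$ and $y_k=h([K]-k)=c-\delta_k$.

\textbf{Two databases.} Take $\psi_k=\min\{c,1\}+\delta_k$. By \eqref{SJ} with $S=[K]$, the size of either query plus the value $\delta_k$ of the other is at least $1$. This remains true when the size is truncated at $1$. Adding the two inequalities gives (S1).

Since $\Delta\leq c$, we have $\sum_{k\in T}\psi_k\leq m\min\{c,1\}+c$. This gives (S2), and gives (S3) for $c\leq1$. For $c>1$, (S3) follows from $m+c\leq mc+1$.

\textbf{Two files.} Take $\psi_k=\frac{2c}{1+y_k}$. Replacing each denominator by the largest one among the $N$ queries and applying \eqref{SJ} gives (S1).

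Since $c\leq1+y_k$, we have $\psi_k\leq2\min\{c,1\}$, which proves (S2) and (S3) for $m=1$. It remains to show that $\psi_1+\psi_2\leq2c+1$. If $c\leq1$, use $y_1+y_2\geq c$ and the bound $\frac1{1+y}\leq1-\frac y{1+c}$ on $[0,c]$ to get
\begin{align}
\psi_1+\psi_2\leq2c+\frac{2c}{1+c}\leq2c+1.
\end{align}
If $c>1$, use $\frac c{1+y_k}=1-\frac{1-\delta_k}{1+y_k}\leq\frac{c+\delta_k}{1+c}$ to get
\begin{align}
\psi_1+\psi_2\leq\frac{6c}{1+c}=2c+1-\frac{(2c-1)(c-1)}{1+c}\leq2c+1.
\end{align}

\subsection{At Least Three Databases and Three Files}

Let $N,K\geq3$, and put $\tau=\frac1{N-1}\leq\frac12$, so that $1-\frac1N=\frac1{1+\tau}$. From \eqref{V} and $KN^{2-K}\leq1$,
\begin{align}\label{lam}
(K-1)\lambda=1+K\tau-K\tau N^{2-K}\geq1+(K-1)\tau.
\end{align}
In particular, $\tau<\lambda\leq1$.

The usual way to use \eqref{SJ} is to replace the maximum by an average. This loses too much when a few databases send long answers. We therefore define, for $0\leq y\leq x$,
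\begin{align}\label{f}
f(x,y)=\min\left\{x-\frac yN,\ \ 1-\frac{1-(x-y)}{1+\max\{y,\tau\}}\right\}.
\end{align}

\begin{lemma}\label{scalar}
If $0\leq y_n\leq x_n$ for $n\in[N]$ and $\sum_nx_n\geq1+\max_ny_n$, then $\sum_nf(x_n,y_n)\geq1$.
\end{lemma}

\begin{proof}
The claim is immediate if the first term of \eqref{f} is the minimum for every $n$. Otherwise, put $\bar y_n=\max\{y_n,\tau\}$. Among the indices at which the second term is the minimum, let $i$ have the largest $\bar y_i$. Set $\beta=\frac1{1+\bar y_i}\leq1-\frac1N$.

Every $n$ satisfies $f(x_n,y_n)\geq\beta x_n$. Indeed, the first term is at least $(1-\frac1N)x_n$. The second term equals $\frac{x_n+\bar y_n-y_n}{1+\bar y_n}$, and $\bar y_n\leq\bar y_i$ whenever it is the minimum. Consequently,
\begin{align}
\sum_nf(x_n,y_n)\geq1-\beta+\beta(x_i-y_i)+\beta\sum_{n\neq i}x_n\geq1.
\end{align}
\end{proof}

We apply $f$ to sets of every cardinality, with the weights
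\begin{align}
w_t=\frac{KN}{(N-1)^K}\int_1^N\xi^{\,t-K-1}(\xi-1)^{K-1}\,d\xi,\qquad t=0,\dots,K+1.
\end{align}
Since $1\leq\xi\leq N$ in the integral,
\begin{align}\label{wmono}
0<w_t\leq w_{t+1}\leq Nw_t.
\end{align}
The derivative of $\xi^{t-K}(\xi-1)^K$ is $\xi^{t-K-1}(\xi-1)^{K-1}(K-t+t\xi)$. Integrating it gives
\begin{align}\label{wrec}
(K-t)w_t+tw_{t+1}=KN^{t+1-K},\qquad t=0,\dots,K.
\end{align}
Summing \eqref{wrec} over $t=1,\dots,K-1$ and dividing by $K-1$ gives
\begin{align}\label{wsum}
\sum_{t=1}^Kw_t=V.
\end{align}

Define the scores $\psi_k$ and their linear upper bounds $\Lambda_k$ by
\begin{align}
\psi_k&=\sum_{t=1}^Kw_t\,\mathbb E_{k,t}\big[f(h(S),h(S-k))\big],\\
\Lambda_k&=\sum_{t=1}^Kw_t\,\mathbb E_{k,t}\Big[h(S)-\frac{h(S-k)}N\Big].
\end{align}
Then $\psi_k\leq\Lambda_k\leq Vc$. The recursion \eqref{wrec} is designed to produce the following identity.

\begin{lemma}\label{linear}
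Let $\gamma=\frac{(K-1)\lambda-1}{K-2}$, which lies in $[\tau,1]$ by \eqref{lam} and $\lambda\leq1$. For every profile, there are $E_1,\dots,E_K\geq0$, with sum $E$, such that
\begin{align}\label{identity}
\Lambda_j=c+E_j+\frac{c-E}{K-1}\quad(j\in[K]),\qquad \gamma\Delta\leq E\leq\gamma c.
\end{align}
\end{lemma}

One case of (S3) needs a finer estimate.

\begin{lemma}\label{full}
If $c<\lambda$, then $\sum_{k=1}^K\psi_k\leq Kc+\lambda$.
\end{lemma}

Lemmas~\ref{linear} and~\ref{full} are proved in Appendices~\ref{applinear} and~\ref{appfull}. We now verify the conditions of Lemma~\ref{reduce}.

\textbf{Condition (S1).} By \eqref{SJ} and Lemma~\ref{scalar}, $\sum_nf(h_n(S),h_n(S-k))\geq1$ for every $S$ that contains $k$. Averaging over $S$ and using \eqref{wsum} gives (S1).

\textbf{Condition (S2).} If $m\leq K-1$, then Lemma~\ref{linear} and $E\leq c$ give
\begin{align}
\sum_{k\in T}\psi_k\leq mc+E+\frac m{K-1}(c-E)\leq mc+c.
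\end{align}

\textbf{Condition (S3).} If $c<\lambda$, use (S2) for $m<K$ and Lemma~\ref{full} for $m=K$. If $mc\leq1$, then $\sum_{k\in T}\psi_k\leq Vmc\leq mc+\lambda$.

It remains to treat $c\geq\lambda$ and $mc>1$. Here $\max\{h(S-k),\tau\}\leq c$. Since $h(S)-h(S-k)\leq1$, the second term of \eqref{f} yields
\begin{align}
\psi_k\leq\frac{Vc+\sum_{t=1}^Kw_t\delta_{k,t}}{1+c}.
\end{align}
The weights $w_t$ are nondecreasing and sum to $V$. The numbers $\sum_k\delta_{k,t}$ are nonincreasing and sum to $Kc$. Chebyshev's sum inequality therefore gives $\sum_tw_t\sum_k\delta_{k,t}\leq Vc$. Hence,
\begin{align}
\sum_{k\in T}\psi_k\leq\frac{(m+1)Vc}{1+c}=mc+\lambda-\frac{(c-\lambda)(mc-1)}{1+c}\leq mc+\lambda.
\end{align}
This establishes \eqref{goal} for all $N,K\geq2$, and completes the proof of Theorem~\ref{main}.

\section{Discussion and Conclusions}

We determined the DIR capacity in the model of Section~\ref{model}, for all $N,K\geq2$ and $0\leq d\leq\frac1K$. The optimal download cost is governed by $\sum_ns_n$, the expected number of databases that predict correctly. The cost is $1$ if this number may reach one, and grows linearly to $V\leq2$ as it is reduced to zero. The unbounded cost near $d_0$ in \cite{DIR} is thus specific to that construction.

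The proof also covers a separate level $d_n\in[0,\frac1K]$ for each database, with $Nd$ replaced by $\sum_nd_n$ in \eqref{capacity}. The bounds \eqref{goal} apply as they stand. In the scheme, make the same replacement in $\sigma$, and let the open mode select database $n$ with probability proportional to $\frac1K-d_n$.

Two assumptions limit the scope of the result. First, the converse uses the independence of $M$ from the required file and the queries. Without it, \eqref{map} and \eqref{cost} change, and we make no claim about the capacity. Second, the databases predict from one query and do not know that they are being deceived. A database that stored its queries, or knew the scheme, could exploit the tags. The capacity against such databases, and against colluding databases, is not addressed here.

\appendix

\section{Proof of Lemma~\ref{linear}}\label{applinear}

We first derive the identity in \eqref{identity} for an arbitrary set function $h$ with $h(\emptyset)=0$. Fix $j$. Let $u_r$ be the average of $h(B)$ over the $r$-element subsets $B$ of $[K]-j$. The average of $h(B\cup\{j\})$ over the same sets is $u_r+\delta_{j,r+1}$.

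Choose $k\neq j$ uniformly, and then a uniform $t$-element set $S$ that contains $k$. The event $j\in S$ has probability $\frac{t-1}{K-1}$. Given either this event or its complement, both $S\setminus\{j\}$ and $S\setminus\{j,k\}$ are uniform subsets of $[K]-j$ of their respective cardinalities. Therefore,
\begin{align}
\sum_{k\neq j}\Lambda_k={}&\sum_{t=1}^{K-1}(K-t)w_t\Big(u_t-\frac{u_{t-1}}N\Big)\nonumber\\
&+\sum_{t=2}^K(t-1)w_t\Big(u_{t-1}-\frac{u_{t-2}}N+\delta_{j,t}-\frac{\delta_{j,t-1}}N\Big).
\end{align}
By \eqref{wrec}, the terms involving $u$ telescope:
\begin{align}
\sum_{t=1}^{K-1}KN^{t+1-K}\Big(u_t-\frac{u_{t-1}}N\Big)=Ku_{K-1}=K(c-\delta_{j,K}).
\end{align}
The case $t=K$ of \eqref{wrec} gives $w_{K+1}=N$. Collecting the coefficients of $\delta_{j,t}$, we obtain
\begin{align}\label{allbutone}
\sum_{k\neq j}\Lambda_k=Kc-E_j,\qquad E_j=\sum_{t=1}^K\gamma_t\delta_{j,t},\qquad \gamma_t=\frac{tw_{t+1}}N-(t-1)w_t.
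\end{align}
Summing over $j$ gives
\begin{align}\label{total}
\sum_k\Lambda_k=\frac{K^2c-E}{K-1}.
\end{align}
Subtracting \eqref{allbutone} from \eqref{total} proves the identity in \eqref{identity}.

Next, \eqref{wrec} at $t$ and at $t-1$, followed by \eqref{wmono}, gives
\begin{align}
\gamma_t=(K-t+1)w_{t-1}-\frac{(K-t)w_t}N\geq w_{t-1}>0.
\end{align}
To find $\sum_t\gamma_t$, apply the identity to $h(S)=\mathbf 1\{j\in S\}$. Here $c=1$, $\Lambda_j=V$ and $E=E_j=\sum_t\gamma_t$. Thus $\lambda=E+\frac{1-E}{K-1}$, which gives $\sum_t\gamma_t=\gamma$.

Now let $h$ be a profile. Since $\delta_{j,t}\geq\delta_{j,K}\geq0$, we have $E_j\geq\gamma\delta_{j,K}\geq0$, and so $E\geq\gamma\Delta$. For the upper bound, write
\begin{align}
\sum_k\Lambda_k=Kw_Kc+K\sum_{t=1}^{K-1}\Big(w_t-\frac{w_{t+1}}N\Big)\bar h_t.
\end{align}
The coefficients are nonnegative by \eqref{wmono}, and $\bar h_t\geq\frac{tc}K$. Hence, $\sum_k\Lambda_k$ is at least its value for the set function $c|S|/K$. That function has $\delta_{j,t}=\frac cK$ for all $j$ and $t$, so its value of $E$ is $\gamma c$. By \eqref{total}, the profile $h$ has $E\leq\gamma c$. \qed

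\section{Proof of Lemma~\ref{full}}\label{appfull}

Put $z=Kc-(K-1)\lambda$. Since $c<\lambda$, we have $z<c<1$. By \eqref{total} and Lemma~\ref{linear},
\begin{align}\label{excess}
\sum_k\Lambda_k-Kc-\lambda=\frac{z-E}{K-1}\leq\frac{z-\gamma\Delta}{K-1}.
\end{align}
This proves the lemma if $z\leq0$, so assume $z>0$. Then \eqref{lam} gives
\begin{align}\label{ctau}
K(c-\tau)\geq z+1-\tau,
\end{align}
and in particular $c>\tau$. We show that the term $t=K$ of $\sum_k(\Lambda_k-\psi_k)$ covers the excess in \eqref{excess}.

\textbf{Step 1: The gain from $f$.} Let $\kappa=\frac c{(1+c)(1+\tau)}$. For $0\leq\delta\leq c$ and $y=c-\delta$, we claim that
\begin{align}\label{gain}
c-\frac yN-f(c,y)\geq\kappa\big(c-\tau-(1-\tau)\delta\big).
\end{align}
If $y\leq\tau$, the two terms of \eqref{f} are $\frac{c+\tau\delta}{1+\tau}$ and $\frac{\tau+\delta}{1+\tau}$. The left side of \eqref{gain} is then $\frac{(c-\tau-(1-\tau)\delta)^+}{1+\tau}$, and the claim follows from $\kappa\leq\frac1{1+\tau}$.

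If $y>\tau$, then $f(c,y)\leq\frac c{1+y}$. Put $B=c-\tau+\tau\delta$, which lies in $[0,c]$. The left side of \eqref{gain} is at least
\begin{align}
\frac{yB}{(1+y)(1+\tau)}=\frac1{(1+c)(1+\tau)}\Big(cB-\frac{\delta B}{1+y}\Big)\geq\kappa(B-\delta),
\end{align}
which again proves the claim.

Apply \eqref{gain} with $\delta=\delta_{k,K}$, sum over $k$, and use \eqref{ctau}. The terms with $t<K$ contribute nonnegatively to $\Lambda_k-\psi_k$, so
\begin{align}\label{sumgain}
\sum_k(\Lambda_k-\psi_k)\geq w_K\kappa\big(z+(1-\tau)(1-\Delta)\big).
\end{align}

\textbf{Step 2: The weight $w_K$.} By \eqref{wrec} at $t=K-2$ and $w_{K-2}\geq w_{K-1}/N$,
\begin{align}
w_{K-1}\leq\frac K{2+N(K-2)}\leq\frac K{3K-4}\leq\frac35.
\end{align}
By \eqref{wrec} at $t=K-1$, it follows that $(K-1)w_K=K-w_{K-1}\geq\frac{12}5$.

\textbf{Step 3: Comparison.} In view of \eqref{excess} and \eqref{sumgain}, it suffices to show that
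\begin{align}
F(z,\Delta)=\frac{12}5\kappa\big(z+(1-\tau)(1-\Delta)\big)-z+\gamma\Delta
\end{align}
is nonnegative on $[0,c]^2$. For fixed $c$, this function is affine, so we check the four corners. The two corners with $z=0$ are immediate.

At $(c,0)$, the bound $c>\tau$ gives $\frac{1+c-\tau}{1+c}\geq\frac1{1+\tau}$. Since $\tau\leq\frac12$,
\begin{align}
F(c,0)\geq c\left(\frac{12}{5(1+\tau)^2}-1\right)\geq\frac c{15}.
\end{align}
At $(c,c)$, we have $1-\tau+\tau c\geq\frac{1+c}2$, because $(1-2\tau)(1-c)\geq0$. Since $\gamma\geq\tau$,
\begin{align}
F(c,c)\geq c\left(\frac6{5(1+\tau)}-(1-\tau)\right)\geq0.
\end{align}
This proves the lemma. \qed

\section{Proof of the Comparison in Remark~\ref{compare}}\label{appcompare}

Let $0\leq d<d_0$ and $\tau=\frac1{N-1}$, so that $\frac1{C_{\rm PIR}}-1=\tau(1-N^{1-K})$. By Bernoulli's inequality,
\begin{align}
Nd_0=\frac{(K-1)(N-1)}{K(N^{K-1}-1)}\leq\frac1K.
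\end{align}
If $K<N$, then $1-\frac NK+Nd<0$, and $C(d)=1>C_{\rm PIR}$. If $K\geq N$, then $C(d)$ is strictly decreasing, and it suffices to prove that
\begin{align}\label{cmp}
\lambda\Big(1-\frac NK+Nd_0\Big)\leq\tau(1-N^{1-K}).
\end{align}

For $N=2$, \eqref{cmp} reads $\frac{K-1}{2^{K-1}-1}+\frac K{2^{K-1}}\leq2$. Each of the two terms is at most $1$.

For $K\geq N\geq3$, the equality in \eqref{lam} gives $\lambda\leq\tau\frac{K+N-1}{K-1}$. Since $(K+N-1)(K-N)=K(K-1)-N(N-1)$, inequality \eqref{cmp} follows from
\begin{align}
\frac{K(K-1)}{(N-1)N^{K-1}}+\frac{(K+N-1)(K-1)}{N^{K-1}-1}\leq N.
\end{align}
The first term is at most $\frac{K(K-1)}{2\cdot3^{K-1}}\leq\frac13$, and the second is at most $\frac{(2K-1)(K-1)}{3^{K-1}-1}\leq\frac54$. Their sum is less than $N$. \qed

\begin{thebibliography}{9}

\bibitem{original}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
Private information retrieval.
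{\em Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{PIR}
H.~Sun and S.~A. Jafar.
The capacity of private information retrieval.
{\em IEEE Transactions on Information Theory}, 63(7):4075--4088, 2017.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen.
Capacity-achieving private information retrieval codes with optimal message size and upload cost.
{\em IEEE Transactions on Information Theory}, 65(11):7613--7627, 2019.

\bibitem{Lin}
H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell i Amat, and E.~Yaakobi.
Multi-server weakly-private information retrieval.
{\em IEEE Transactions on Information Theory}, 68(2):1197--1219, 2022.

\bibitem{Qian}
C.~Qian, R.~Zhou, C.~Tian, and T.~Liu.
Improved weakly private information retrieval codes.
In {\em IEEE ISIT}, 2022. arXiv:2205.01611.

\bibitem{Zhao}
W.~Zhao, Y.-S. Huang, R.~Zhou, and C.~Tian.
Weakly private information retrieval from heterogeneously trusted servers.
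arXiv:2402.17940, 2024.

\bibitem{Anand}
C.~Anand, J.~Seshadri, P.~Krishnan, and G.~R. Kurri.
Sun-Jafar-type schemes for weak private information retrieval.
arXiv:2501.11505, 2025.

\bibitem{DIR}
S.~Vithana and S.~Ulukus.
Deceptive information retrieval.
{\em Entropy}, 26(3):244, 2024. arXiv:2307.04727.

\end{thebibliography}

\end{document}
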